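# Levitin–Polyak Well-Posedness for Parametric Set Optimization via Upper Semicontinuity and Exact Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tahu, Dhingra, Kumar and Garg proved that a parametric set optimization problem is globally Levitin–Polyak (LP) well-posed if and only if its approximate solution map is upper semicontinuous and its solution set is compact. This paper reduces both conditions, without convexity. If the objective is cone continuous along lines and the decision space $X$ is infinite dimensional, compactness is automatic unless every point of $X$ is a solution. If $X$ has the Radon–Nikodým property and the data satisfy closedness, cone continuity and boundedness conditions, upper semicontinuity need only be tested on exact solutions of tilted and shifted problems. One tilt direction at a time suffices when the level sets at solutions are finite dimensional. For families containing the small tilts, shifts and translations, similar assumptions make LP well-posedness equivalent to upper semicontinuity of the exact solution map alone, apart from degenerate solution sets. The Radon–Nikodým property is necessary for these tests when the objective space has dimension at least two.

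*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C31, 46B22.

*Key words and phrases.* Parametric set optimization, Levitin–Polyak well-posedness, upper semicontinuity, linear perturbation, Radon–Nikodým property.

## 1. Introduction

In set optimization the values of the objective are sets, compared by the order relations of Kuroiwa [13]; see [11] for the theory and its applications. Well-posedness in the sense of Levitin and Polyak [14] requires that points which are almost feasible and almost optimal lie close to solutions.

Zolezzi [21] studied well-posedness of scalar problems embedded in a parametric family. For set optimization, Crespi et al. [3] characterized well-posedness by compactness and upper semicontinuity. Khoshkhabar-amiranloo [12] and Gupta and Srivastava [6] obtained related characterizations of LP well-posedness. Tahu et al. [20, Theorem 4.9] showed that a parametric problem is globally LP well-posed at $\bar t$ exactly when its approximate solution map $S^e$ is upper semicontinuous at $(\bar t,0)$ and its solution set $W(\bar t)$ is compact. They also verified well-posedness for continuous compact-valued data [20, Theorem 4.12]. More recently, Peng et al. [16] gave sufficient conditions under cone continuity for orders induced by improvement sets. Han [7] studied approximate solutions on a compact feasible set for objectives with cone sequentially compact values.

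For scalar problems, well-posedness has long been linked to the stability of exact solutions. For linear perturbations the link goes back to Asplund and Rockafellar [1]. For perturbed constraints it was studied by Lucchetti and Patrone [15] and by Revalski and Zhivkov [18]. Domínguez Corella and Lê [5] related growth at a strict local minimizer of a nonconvex functional to a form of tilt stability.

We improve [20, Theorem 4.9] in the following ways.

1. Suppose the nominal objective is cone continuous along lines. Then the compactness condition can be deleted, apart from explicit degenerate cases (Theorem 3.1). In infinite dimensions the only exception is $W(\bar t)=X$.
2. Suppose $X$ has the Radon–Nikodým property (RNP) and the data satisfy the closedness, continuity and boundedness conditions (A1)–(A3) of Section 4. Then $S^e$ can be replaced by its part consisting of exact solutions of tilted and shifted problems. If the level sets at solutions are finite dimensional, each tilt direction can be tested separately, with no uniformity in the direction (Theorem 4.1).
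3. Suppose $X$ has the RNP, (A1) and (A2) hold, nearby problems are bounded below, and the family contains the small tilts, shifts and translations. Then, apart from the same degenerate cases, well-posedness is equivalent to upper semicontinuity of $W$ alone (Theorem 4.2).

The criteria in 2 and 3 fail in every Banach space without the RNP when the objective space has dimension at least two (Theorem 4.3). Unlike [20, Theorem 4.9], our results require some continuity of the objective; Example 3.1 shows why. To our knowledge they are new. The main tools are classical: Choquet's lemma on upper semicontinuous maps [2, 4], the scalarization of [9], Stegall's variational principle [19], and a property of nondentable sets due to Huff and Morris [10].

Section 2 collects the preliminaries. Section 3 removes the compactness condition. Section 4 gives the characterizations by exact solutions and examines their sharpness.

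## 2. Preliminaries

Let $X$ and $Y$ be nonzero real normed spaces, let $K\subseteq Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. The closed ball of radius $r$ about the origin of $X$ is $\mathcal B_X[r]$. For nonempty $A,B\subseteq Y$, write
$$A\le^l B\iff B\subseteq A+K,\qquad A<^l B\iff B\subseteq A+\operatorname{int}K .$$

Let $T$ be a subset of a normed space and fix $\bar t\in T$. Let $M:T\rightrightarrows X$ and $F:X\times T\rightrightarrows Y$ have nonempty values, and consider
$$(\mathrm P(t))\qquad \operatorname{Min}\ F(x,t)\quad\text{subject to }x\in M(t).$$
We do not assume that $M(t)$ is compact. A point $u\in M(t)$ is an *$l$-weak minimal solution* if, for $x\in M(t)$, the relation $F(x,t)<^lF(u,t)$ implies $F(u,t)<^lF(x,t)$. The set of these solutions is denoted by $W(t)$. For $\varepsilon\ge0$, put
$$S^e(t,\varepsilon)=\{x\in M(t)+\mathcal B_X[\varepsilon]:\ F(x,t)\le^lF(u,t)+\varepsilon e\ \text{ for some }u\in W(t)\}.$$
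These sets increase with $\varepsilon$, and transitivity gives $S^e(t,0)=W(t)$ [20, Proposition 4.2]. In particular, for $u\in W(\bar t)$, the level set
$$L(u)=\{x\in M(\bar t):F(x,\bar t)\le^lF(u,\bar t)\}$$
is contained in $W(\bar t)$.

**Definition 2.1** ([20]). Let $t_n\to\bar t$. A sequence $\{x_n\}$ is a *global LP minimizing sequence* corresponding to $\{t_n\}$ if $x_n\in S^e(t_n,\varepsilon_n)$ for some $\varepsilon_n\downarrow0$. The problem $(\mathrm P(\bar t))$ is *globally LP well-posed* if, for every $t_n\to\bar t$, every such sequence has a subsequence converging to a point of $W(\bar t)$.

By monotonicity, any nonnegative null sequence $\{\varepsilon_n\}$ may be used in this definition.

A set-valued map $\Gamma$ from a metric space to $X$ is *upper semicontinuous* at $\bar\lambda$ if every open set containing $\Gamma(\bar\lambda)$ contains $\Gamma(\lambda)$ for all $\lambda$ near $\bar\lambda$. The next fact is standard; see [11, Section 3.1].

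**Lemma 2.1.** *The map $\Gamma$ is upper semicontinuous at $\bar\lambda$ with $\Gamma(\bar\lambda)$ compact if and only if, whenever $\lambda_n\to\bar\lambda$ and $x_n\in\Gamma(\lambda_n)$, a subsequence of $\{x_n\}$ converges to a point of $\Gamma(\bar\lambda)$.*

Applied to $S^e$, this gives the theorem to be improved, without any assumption on $M$.

**Theorem 2.1** ([20, Theorem 4.9]). *$(\mathrm P(\bar t))$ is globally LP well-posed if and only if $S^e$ is upper semicontinuous at $(\bar t,0)$ and $W(\bar t)$ is compact.*

**Definition 2.2.** A nonempty set $A\subseteq Y$ is *$K$-closed* if $A+K$ is closed, and *$K$-bounded* if $A\subseteq -ce+K$ for some $c\in\mathbb R$. A set-valued map $G$ from a metric space to $Y$ is

(i) *upper $K$-continuous* at $\bar\lambda$ if, for each $\varepsilon>0$, $G(\bar\lambda)\le^lG(\lambda)+\varepsilon e$ for all $\lambda$ near $\bar\lambda$;

(ii) *lower $K$-continuous* at $\bar\lambda$ if, for each $\varepsilon>0$, $G(\lambda)\le^lG(\bar\lambda)+\varepsilon e$ for all $\lambda$ near $\bar\lambda$;

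(iii) *$K$-continuous* at $\bar\lambda$ if both hold.

These are the cone continuity notions of Hausdorff type. A continuous compact-valued map, as in [20], is $K$-continuous and has $K$-closed, $K$-bounded values.

We use the scalarizing function of Hernández and Rodríguez-Marín [9] in the form
$$h(A,B)=\inf\{s\in\mathbb R:A\le^lB+se\}.$$
Its properties in the next two lemmas are essentially known. We include the short proofs.

**Lemma 2.2.** *Let $A,B,C$ be $K$-bounded.*

(i) *$h(A,B)$ is finite, and $A<^lB+se$ for $s>h(A,B)$. If $A$ is $K$-closed, then $h(A,B)\le0$ if and only if $A\le^lB$.*

(ii) *$h(A,C)\le h(A,B)+h(B,C)$, $\ h(A,A)=0$, and $h(A+se,B+s'e)=h(A,B)+s-s'$.*

*Proof.* Choose $c$ with $A\cup B\subseteq-ce+K$, and take $a\in A$, $b\in B$. For large $s$ we have $(s-c)e-a\in K$, so $h(A,B)<\infty$. If $h(A,B)=-\infty$, then $b+(s+c)e\in K$ for arbitrarily negative $s$. This gives $-e\in K$, which is impossible. The rest of (i) follows from $e\in\operatorname{int}K$ and the closedness of $A+K$.

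The triangle inequality and the translation formula follow from the definition. Finally, $h(A,A)\le0$ and $h(A,A)\le2h(A,A)$. □

**Lemma 2.3.** *Let $N\subseteq X$ be closed, let $G:N\rightrightarrows Y$ be upper $K$-continuous with $K$-closed, $K$-bounded values, and let $B$ be $K$-bounded.*

(i) *$h(G(\cdot),B)$ is lower semicontinuous.*

(ii) *If $u$ is an $l$-weak minimal solution for $G$ on $N$, then $h(G(x),G(u))\ge0$ for all $x\in N$.*

(iii) *If the set $N_0$ of minimizers of $h(G(\cdot),B)$ is nonempty and compact, it contains an $l$-weak minimal solution for $G$ on $N$.*

*Proof.* (i) Use $h(G(x),B)\le h(G(x),G(x'))+h(G(x'),B)$ and let $x'\to x$.

(ii) If $h(G(x),G(u))<0$, then $G(x)<^lG(u)$. Hence $G(u)<^lG(x)$ and $h(G(u),G(x))\le0$. The triangle inequality gives $h(G(x),G(x))<0$, a contradiction.

(iii) For $y\in N_0$, the sets $\{x\in N_0:G(x)\le^lG(y)\}$ are nonempty and compact, by (i) and Lemma 2.2(i). So every chain in $N_0$ has a lower bound, and Zorn's lemma gives an element $v\in N_0$ that is minimal for this preorder.

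Let $x\in N$ satisfy $G(x)<^lG(v)$. The triangle inequality gives $x\in N_0$, so $G(v)\le^lG(x)$. From $G(v)\le^lG(x)<^lG(v)\le^lG(x)$ we obtain $G(v)<^lG(x)$. □

## 3. LP well-posedness without the compactness condition

Example 4.4 of [20] shows that compactness cannot simply be omitted from Theorem 2.1. In that example $W(\bar t)=X$. We show that for continuous objectives only degeneracies of this kind can occur.

**Definition 3.1.** A set $D\subseteq X$ is *degenerate* in the following cases:

- $\dim X=\infty$ and $D=X$;
- $2\le\dim X<\infty$ and $X\setminus D$ is bounded;
- $\dim X=1$ and $D$ contains a half-line.

A compact set is never degenerate. The first lemma goes back to Choquet [2]; see also [4].

**Lemma 3.1.** *Let $\Gamma$ be upper semicontinuous at $\bar\lambda$. Let $A_\Gamma$ be the set of limits of convergent sequences $x_n\in\Gamma(\lambda_n)\setminus\Gamma(\bar\lambda)$ with $\lambda_n\to\bar\lambda$. Then $A_\Gamma$ is a compact subset of $\Gamma(\bar\lambda)$.*

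*Proof.* Every sequence $x_n\in\Gamma(\lambda_n)\setminus\Gamma(\bar\lambda)$ with $\lambda_n\to\bar\lambda$ has a subsequence converging to a point of $\Gamma(\bar\lambda)$. Otherwise the complement of $\operatorname{cl}\{x_n:n\in\mathbb N\}$ would be an open set containing $\Gamma(\bar\lambda)$ but no $\Gamma(\lambda_n)$. Thus $A_\Gamma\subseteq\Gamma(\bar\lambda)$.

Given $a_n\in A_\Gamma$, choose such a sequence with $\|x_n-a_n\|<1/n$. A subsequence converges, and its limit belongs to $A_\Gamma$ by definition. □

**Lemma 3.2.** *A closed nondegenerate set $D\subseteq X$ with compact boundary is compact.*

*Proof.* We may assume $D\neq\emptyset$. Let $\dim X=\infty$ and take $y\notin D$. Every segment from $y$ to a point $x\in D$ meets $\partial D$. Hence
$$x=y+s(a-y)\quad\text{with } a\in\partial D,\quad 1\le s\le\|x-y\|/d(y,D).$$
So bounded subsets of $D$ are relatively compact. Therefore $D$ has empty interior, and $D=\partial D$.

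Let $\dim X<\infty$ and $\partial D\subseteq\mathcal B_X[R]$. Each component of $X\setminus\mathcal B_X[R]$ is contained in $D$ or disjoint from $D$. Nondegeneracy excludes the first case, so $D$ is bounded. □

**Theorem 3.1.** *Suppose that the restriction of $F(\cdot,\bar t)$ to each line is $K$-continuous and that $W(\bar t)$ is not degenerate. Then $(\mathrm P(\bar t))$ is globally LP well-posed if and only if $S^e$ is upper semicontinuous at $(\bar t,0)$.*

*Proof.* By Theorem 2.1, it suffices to show that upper semicontinuity makes $W(\bar t)$ compact. Let $A\subseteq W(\bar t)$ be the compact set given by Lemma 3.1 for $S^e$ at $(\bar t,0)$.

We claim that every segment $I$ joining a point of $W(\bar t)$ to a point outside $W(\bar t)$ meets $A$. Since $I$ is connected, some $b\in I$ lies in the closures of both $I\cap W(\bar t)$ and $I\setminus W(\bar t)$.

If $b\in W(\bar t)$, lower $K$-continuity gives $y_n\in I\setminus W(\bar t)$ with
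$$\|y_n-b\|\le\tfrac1n,\qquad F(y_n,\bar t)\le^lF(b,\bar t)+\tfrac1ne .$$
Then $y_n\in S^e(\bar t,1/n)\setminus W(\bar t)$, so $b\in A$.

If $b\notin W(\bar t)$, upper $K$-continuity gives $u_n\in I\cap W(\bar t)$ with
$$\|u_n-b\|\le\tfrac1n,\qquad F(b,\bar t)\le^lF(u_n,\bar t)+\tfrac1ne .$$
Then $b\in S^e(\bar t,1/n)\setminus W(\bar t)$ for every $n$. Hence $b\in A\subseteq W(\bar t)$, so this case does not occur.

By the claim, every ball centred at a point of $\partial W(\bar t)$ meets $A$. Thus $\partial W(\bar t)\subseteq A\subseteq W(\bar t)$. So $W(\bar t)$ is closed with compact boundary, and Lemma 3.2 applies. □

**Remark 3.1.** Theorem 3.1 imposes no condition on $M$, on the values of $F$, or on the dependence on $t$. If $\dim X=\infty$, nondegeneracy holds as soon as $M(\bar t)\ne X$.

The next example shows that neither hypothesis can be dropped.

**Example 3.1.** Let $M(t)=X$ for all $t$.

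(i) Let $D$ be any closed degenerate set with compact boundary, and let $F(x,t)=\{d(x,D)e\}$. Then $W(t)=D$ and $S^e(t,\varepsilon)=D\cup(\partial D+\mathcal B_X[\varepsilon])$. So $S^e$ is upper semicontinuous at $(\bar t,0)$, but $W(\bar t)$ is not compact.

(ii) Let $\dim X=\infty$, and let $F(x,t)=\{0\}$ for $x\in D$ and $F(x,t)=\{e\}$ otherwise. This map is upper $K$-continuous if $D$ is the closed unit ball, and lower $K$-continuous if $D$ is the open unit ball. In both cases $S^e(t,\varepsilon)=D$ for $\varepsilon<1$, and $D$ is neither degenerate nor compact.

## 4. LP well-posedness and exact solutions

In this section $X$ is a Banach space. A *slice* of a nonempty bounded set $C\subseteq X$ is a set $\{x\in C:p(x)>\sup_Cp-\gamma\}$ with $p\in X^*$ and $\gamma>0$. The space $X$ has the RNP if and only if every nonempty closed bounded convex set has slices of arbitrarily small diameter. Reflexive spaces and separable dual spaces have the RNP, and it passes to closed subspaces; see [17, Chapter 5].

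For $p\in X^*$ and $z\in X$, consider the tilted and shifted problem
$$(\mathrm P(t,p,z))\qquad\operatorname{Min}\ F(x,t)+p(x)e\quad\text{subject to }x\in M(t)+z .$$
Its set of $l$-weak minimal solutions is denoted by $W(t,p,z)$. We call this problem *bounded below* if
$$\inf\{h(F(x,t),\{0\})+p(x):x\in M(t)+z\}>-\infty .$$
We use the following assumptions.

**(A1)** For each $t$, the set $M(t)$ is closed and $F(\cdot,t)$ is upper $K$-continuous with $K$-closed, $K$-bounded values.

**(A2)** $F$ is $K$-continuous at each point of $M(\bar t)\times\{\bar t\}$. Moreover, $t_n\to\bar t$, $x_n\in M(t_n)$ and $x_n\to x$ imply $x\in M(\bar t)$.

**(A3)** The sets $M(t)$ lie in one bounded set for $t$ near $\bar t$, and $(\mathrm P(t,0,z))$ is bounded below for $(t,z)$ near $(\bar t,0)$.

Under (A1), the triangle inequality allows $\{0\}$ to be replaced by any $K$-bounded set in the definition of boundedness below. By Lemma 2.3(ii), a problem that has a solution is therefore bounded below.

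**Definition 4.1.** For a nonempty bounded set $Q\subseteq X^*$, let
$$S^e_Q(t,\varepsilon)=S^e(t,\varepsilon)\cap\bigcup\{W(t,sq,z):q\in Q,\ 0\le s\le\varepsilon,\ \|z\|\le\varepsilon\}.$$
We write $S^e_*$ when $Q=\mathcal B_{X^*}[1]$, and $S^e_q$ when $Q=\{q\}$.

Thus $S^e_Q$ keeps only those approximate solutions that solve a nearby problem exactly, and $S^e_Q(t,0)=W(t)$.

**Lemma 4.1** (Stegall [19]; see also [17, Chapter 5]). *Let $X$ have the RNP. Let $g:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, with bounded domain. Then $g+p$ has a unique minimizer for all $p$ in a dense $G_\delta$ subset of $X^*$.*

We need a standard consequence for unbounded domains.

**Lemma 4.2.** *Let $X$ have the RNP, let $g$ be proper and lower semicontinuous, and let $g+p$ be bounded below whenever $\|p\|<\eta$. Given $\|p_0\|<\eta$ and $\gamma>0$, there is $p$ with $\|p-p_0\|<\gamma$ such that $g+p$ has a unique minimizer $v$, and*
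$$g(v)+p_0(v)\le\inf(g+p_0)+\gamma .$$

*Proof.* The function $p\mapsto-\inf(g+p)$ is convex, lower semicontinuous and finite on an open ball containing $p_0$. It is therefore continuous at $p_0$. Choose $\rho,c>0$ with $g+p\ge-c$ for $\|p-p_0\|\le2\rho$. Then
$$g(x)+p(x)\ge\rho\|x\|-c\qquad\text{for } x\in X,\ \|p-p_0\|\le\rho .$$
Hence there is $R$ such that, for all these $p$, restricting $g+p$ to $\mathcal B_X[R]$ changes neither its infimum nor its minimizers. Lemma 4.1 gives $p$ arbitrarily close to $p_0$ with a unique minimizer $v$. It satisfies $g(v)+p_0(v)\le\inf(g+p_0)+2R\|p-p_0\|$. □

We next attach scalar problems to a minimizing sequence. Suppose that $t_n\to\bar t$, $\varepsilon_n\to0$, $z_n\to0$ and
$$x_n\in M(t_n)+z_n,\quad F(x_n,t_n)\le^lF(u_n,t_n)+\varepsilon_ne,\quad u_n\in W(t_n),\quad u_n\to\bar u\in W(\bar t).\tag{4.1}$$
Define
$$g_n(x)=\begin{cases}h(F(x,t_n),F(u_n,t_n)),&x\in M(t_n)+z_n,\\+\infty,&\text{otherwise,}\end{cases}\qquad m_n=\inf g_n .$$
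Then $m_n\le g_n(x_n)\le\varepsilon_n$.

**Lemma 4.3.** *Assume (A1), (A2) and (4.1).*

(i) *Each $g_n$ is proper and lower semicontinuous. If the minimizers of $g_n+p$ form a nonempty compact set, one of them lies in $W(t_n,p,z_n)$.*

(ii) *If $y_n\in\operatorname{dom}g_n$ and $y_n\to y$, then $\liminf g_n(y_n)\ge0$. If also $\limsup g_n(y_n)\le0$, then $y\in L(\bar u)$. The same holds along subsequences.*

(iii) *Assume also (A3). Let $Q\subseteq X^*$ be bounded, $q_n\in Q$, and $0\le s_n\to0$. Suppose $v_n\in W(t_n,s_nq_n,z_n)$ minimizes $g_n+s_nq_n$. Then $g_n(v_n)-m_n\to0$, and $v_n\in S^e_Q(t_n,\delta_n)$ for some $\delta_n\to0$.*

*Proof.* (i) Apply Lemma 2.3 to $G(x)=F(x,t_n)+p(x)e$ and $B=F(u_n,t_n)$.

(ii) By (A2), $y\in M(\bar t)$. Lemmas 2.2 and 2.3 give
$$0\le h(F(y,\bar t),F(\bar u,\bar t))\le h(F(y,\bar t),F(y_n,t_n))+g_n(y_n)+h(F(u_n,t_n),F(\bar u,\bar t)).$$
By (A2), the first and last terms on the right have upper limit at most $0$. Both assertions follow, the second by Lemma 2.2(i).

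(iii) For some $R$ and all large $n$ we have $\operatorname{dom}g_n\subseteq\mathcal B_X[R]$, and so
$$m_n\le g_n(v_n)\le m_n+2Rs_n\|q_n\|.$$
Since $m_n\le\varepsilon_n$, we may take $\delta_n=\max\{s_n,\|z_n\|,g_n(v_n)\}+1/n$. □

**Proposition 4.1.** *Let $X$ have the RNP, assume (A1) and (A2), and let $W(\bar t)$ be compact. Then $(\mathrm P(\bar t))$ is globally LP well-posed in each of the following cases.*

(i) *$(\mathrm P(t,p,z))$ is bounded below near $(\bar t,0,0)$, and $W(\cdot,\cdot,\cdot)$ is upper semicontinuous at $(\bar t,0,0)$.*

(ii) *(A3) holds, and $S^e_*$ is upper semicontinuous at $(\bar t,0)$.*

*Proof.* Let $\{x_n\}$ be a global LP minimizing sequence. In both cases $W(\cdot)$ is upper semicontinuous at $\bar t$. By Lemma 2.1 we may pass to a subsequence for which (4.1) holds. After discarding finitely many terms, there is $\eta>0$ such that every $g_n+p$ with $\|p\|<\eta$ is bounded below.

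By Lemma 4.3(i), together with Lemma 4.3(iii) in the second case, the hypotheses give the following property:
$$\text{if } p_n\to0\text{ and }v_n\text{ is the unique minimizer of }g_n+p_n,\text{ then } d(v_n,W(\bar t))\to0 .\tag{4.2}$$

Lemma 4.2 with $p_0=0$ provides such a sequence with $g_n(v_n)\le m_n+1/n$. It is relatively compact by (4.2), so Lemma 4.3(ii) yields $\liminf m_n\ge0$. Hence
$$\alpha_n:=g_n(x_n)-m_n\to0,\qquad\lambda_n:=\sqrt{\alpha_n+1/n}\to0 .\tag{4.3}$$

The closed convex hull $C$ of $W(\bar t)$ is compact. By separation, choose $q_n\in\mathcal B_{X^*}[1]$ with
$$q_n(y-x_n)\ge d(x_n,C)\qquad\text{for all }y\in C .$$
For large $n$, apply Lemma 4.2 with $p_0=\lambda_nq_n$ and $\gamma=1/n$. We obtain a new sequence $\{v_n\}$ as in (4.2) such that
$$m_n+\lambda_nq_n(v_n)\le g_n(x_n)+\lambda_nq_n(x_n)+\tfrac1n .$$
Thus $q_n(v_n-x_n)\le\lambda_n$. For $y\in W(\bar t)$ it follows that
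$$\|y-v_n\|\ge q_n(y-v_n)\ge d(x_n,C)-\lambda_n .$$
By (4.2), $d(x_n,C)\to0$. So $\{x_n\}$ has a convergent subsequence, and Lemma 4.3(ii) places its limit in $L(\bar u)\subseteq W(\bar t)$. □

We now reduce the upper semicontinuity condition of Theorem 2.1.

**Theorem 4.1.** *Let $X$ have the RNP and assume (A1)–(A3). Then the following are equivalent.*

(a) *$(\mathrm P(\bar t))$ is globally LP well-posed.*

(b) *$W(\bar t)$ is compact and $S^e_*$ is upper semicontinuous at $(\bar t,0)$.*

*If $L(u)$ spans a finite dimensional subspace for every $u\in W(\bar t)$, they are also equivalent to the following.*

(c) *$W(\bar t)$ is compact and, for each $q\in X^*$, the map $S^e_q$ is upper semicontinuous at $(\bar t,0)$.*

*Proof.* We have $S^e_Q(t,\varepsilon)\subseteq S^e(t,\varepsilon)$, with equality at $(\bar t,0)$. So (a) implies (b) and (c) by Theorem 2.1. Proposition 4.1(ii) shows that (b) implies (a).

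Assume (c) and the condition on the level sets. Let $\{x_n\}$ be a global LP minimizing sequence. As before, we may assume that (4.1) holds, that each $m_n$ is finite, and that the domains of the $g_n$ lie in one bounded set.

Put $E=\operatorname{span}L(\bar u)$, let $\pi:X\to X/E$ be the quotient map, and identify $(X/E)^*$ with $E^\perp\subseteq X^*$. Since $\dim E<\infty$, a bounded sequence whose image under $\pi$ converges has a convergent subsequence. By Lemma 4.3(ii), it therefore suffices to prove that $\pi x_n\to0$.

*Step 1: exact solutions in generic directions.* Let $\hat g_n(\xi)=\inf\{g_n(x):\pi x=\xi\}$. By the subsequence property just noted, this infimum is attained and $\hat g_n$ is lower semicontinuous. It is also proper and bounded below, with bounded domain. The space $X/E$ has the RNP, being isomorphic to a closed subspace of $X$.

Fix a positive null sequence $\{s_n\}$. By Lemma 4.1 and Baire's theorem, there is a dense $G_\delta$ set $\Omega\subseteq E^\perp$ such that $\hat g_n+s_nq$ has a unique minimizer for all $n$ and all $q\in\Omega$. The minimizers of $g_n+s_nq$ then form a nonempty closed bounded subset of a translate of $E$, hence a compact set. By Lemma 4.3(i), we can choose a minimizer $v_n(q)\in W(t_n,s_nq,z_n)$.

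By Lemma 4.3(iii), condition (c) and Lemma 2.1, the sequence $\{v_n(q)\}$ is relatively compact, and $\limsup g_n(v_n(q))\le0$. By Lemma 4.3(ii), its cluster points lie in $L(\bar u)\subseteq E$. Therefore
$$\pi v_n(q)\to0\qquad\text{for every }q\in\Omega .\tag{4.4}$$
Parts (ii) and (iii) of Lemma 4.3 also give $\liminf m_n\ge0$, so (4.3) holds. From now on, $\Omega$ and $v_n(q)$ refer to the choice $s_n=\lambda_n$.

*Step 2: weak convergence.* For $q\in\Omega$, minimality of $v_n(q)$ gives
$$q(x_n)\ge q(v_n(q))-\alpha_n/\lambda_n\ge q(v_n(q))-\lambda_n .$$
So $\liminf q(x_n)\ge0$ by (4.4). Since $\{x_n\}$ is bounded and $\Omega$ is dense, this holds for all $q\in E^\perp$. Replacing $q$ by $-q$, we obtain
$$q(x_n)\to0\qquad\text{for every }q\in E^\perp .\tag{4.5}$$

*Step 3: norm convergence.* Fix $\delta>0$. By (4.4), the sets
$$\Omega_k=\{q\in\Omega:\|\pi v_n(q)\|\le\delta\text{ for all }n\ge k\}$$
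cover $\Omega$. By Baire's theorem, some $\Omega_k$ is dense in an open ball $U$ of $E^\perp$. After shrinking $U$, we may assume that its centre $q_0$ lies in $\Omega$. Let $r$ be its radius.

For $q\in\Omega_k\cap U$, $n\ge k$ and $v=v_n(q)$, minimality of $v$ and of $v_n(q_0)$ gives
$$\begin{aligned}g_n(x_n)+\lambda_nq(x_n)&\ge g_n(v)+\lambda_nq_0(v)+\lambda_n(q-q_0)(v)\\&\ge m_n+\lambda_nq_0(v_n(q_0))-\lambda_nr\delta .\end{aligned}$$
Hence $q(x_n)\ge q_0(v_n(q_0))-r\delta-\lambda_n$. By density this holds for every $q\in U$. Taking the infimum over $U$ yields
$$q_0(x_n)-r\|\pi x_n\|\ge q_0(v_n(q_0))-r\delta-\lambda_n .$$
By (4.3)–(4.5), $\limsup\|\pi x_n\|\le\delta$. As $\delta$ was arbitrary, $\pi x_n\to0$. □

The condition on the level sets holds, for instance, when $L(u)=\{u\}$ for every solution $u$. It cannot be dropped, even for scalar problems in Hilbert space.

**Example 4.1.** Let $X=\ell^2$ with unit vectors $b_n$, and let $Y=\mathbb R$, $K=\mathbb R_+$, $e=1$, $T=\{\bar t\}$. Put
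$$H=\{x:|x_i|\le2^{-i}\text{ for all }i\ge1\},\qquad M(\bar t)=H\cup\{b_n:n\ge1\}.$$
Let $F(x,\bar t)=\{f(x)\}$, where $f$ is a bounded continuous function equal to $0$ on $H+\mathcal B_X[1/8]$ and to $1/n$ on $b_n+\mathcal B_X[1/8]$. Then (A1)–(A3) hold, and $W(\bar t)=H$ is compact.

For $q\ne0$ we have $\min_Hq<0$ and $q(b_n)\to0$. Hence, for all small $s\ge0$,
$$1/n+sq(b_n)>s\min_Hq\qquad\text{for every }n .$$
This also holds for $q=0$. Thus $W(\bar t,sq,z)\subseteq H+z$ for small $s$ and $z$, and (c) holds. However, $\{b_n\}$ is a global LP minimizing sequence with no convergent subsequence.

If the family already contains the perturbations, approximate solutions disappear from the criterion altogether.

**Definition 4.2.** The family $(\mathrm P(t))$ is *ample* at $\bar t$ if the following hold.

(i) Whenever $(t_n,p_n,z_n)\to(\bar t,0,0)$, there are $t_n'\to\bar t$ such that, for large $n$, the problems $(\mathrm P(t'_n))$ and $(\mathrm P(t_n,p_n,z_n))$ have the same objective and feasible set.

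(ii) Whenever $w_n\to0$ in $X$, there are $t'_n\to\bar t$ such that, for large $n$, $F(\cdot,t'_n)=F(\cdot-w_n,\bar t)$ and $M(t'_n)=M(\bar t)+w_n$.

Every family is contained in an ample one, which we call its *canonical extension*. It has parameter $(t,p,z,w)$, nominal parameter $(\bar t,0,0,0)$, objective $F(x-w,t)+p(x)e$ and feasible set $M(t)+z$.

**Theorem 4.2.** *Let $X$ have the RNP and assume (A1) and (A2). Suppose that the family is ample at $\bar t$, that $(\mathrm P(t))$ is bounded below for $t$ near $\bar t$, and that $W(\bar t)$ is not degenerate. Then $(\mathrm P(\bar t))$ is globally LP well-posed if and only if $W(\cdot)$ is upper semicontinuous at $\bar t$.*

*Proof.* Necessity follows from Theorem 2.1, since $W(t)=S^e(t,0)$.

Conversely, let $W(\cdot)$ be upper semicontinuous at $\bar t$, and let $A_W$ be the set from Lemma 3.1. Given $b\in\partial W(\bar t)$, choose $a_n\in W(\bar t)$ and $y_n\notin W(\bar t)$, both converging to $b$. Apply Definition 4.2(ii) with $w_n=y_n-a_n$. For large $n$,
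$$y_n\in W(\bar t)+w_n=W(t'_n),$$
so $b\in A_W$. Hence $\partial W(\bar t)\subseteq A_W\subseteq W(\bar t)$, and $W(\bar t)$ is compact by Lemma 3.2.

By Definition 4.2(i), $(\mathrm P(t,p,z))$ is bounded below near $(\bar t,0,0)$. By the same condition and Lemma 2.1, $W(\cdot,\cdot,\cdot)$ is upper semicontinuous at that point. Proposition 4.1(i) completes the proof. □

**Remark 4.1.** The feasible sets in Theorem 4.2 may be unbounded, but boundedness below cannot be omitted. For the canonical extension of the problem of minimizing $x^2/(1+x^4)$ on $\mathbb R$, the solution set is $\{w\}$ if $p=0$ and is empty otherwise. The solution map is upper semicontinuous at the origin, yet $x_n=n$ is a global LP minimizing sequence.

In the present setting, the compactness of the feasible set in [20, Theorem 4.12] can be replaced by a condition on exact solutions.

**Corollary 4.1.** *Let $X$ have the RNP and assume (A1) and (A2). Suppose that $M$ is lower semicontinuous at $\bar t$, that $F(\cdot,\bar t)$ is compact-valued on $M(\bar t)$, and that $(\mathrm P(t,p,z))$ is bounded below near $(\bar t,0,0)$. If every sequence $v_n\in W(t_n,p_n,z_n)$ with $(t_n,p_n,z_n)\to(\bar t,0,0)$ has a convergent subsequence, then $(\mathrm P(\bar t))$ is globally LP well-posed. For ample families the converse also holds.*

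*Proof.* We use the usual closedness argument; compare [8]. Suppose such a sequence converges to $v$. Then $v\in M(\bar t)$.

If $v\notin W(\bar t)$, some $x\in M(\bar t)$ satisfies $F(x,\bar t)<^lF(v,\bar t)$. Compactness of $F(v,\bar t)$ gives $h(F(x,\bar t),F(v,\bar t))<0$. Choose $y_n\in M(t_n)+z_n$ with $y_n\to x$. By (A2) and the triangle inequality,
$$h(F(y_n,t_n),F(v_n,t_n))+p_n(y_n-v_n)<0$$
for large $n$. This contradicts Lemma 2.3(ii), so $v\in W(\bar t)$. Lemma 2.1 and Proposition 4.1(i) now give well-posedness.

For the converse, $v_n\in W(t_n')=S^e(t'_n,0)$ for large $n$, with $t_n'\to\bar t$. □

Finally, we show that the RNP is exactly the property needed in Theorems 4.1 and 4.2.

**Theorem 4.3.** *Let $X$ be a Banach space without the RNP, and let $\dim Y\ge2$. There is an ample family satisfying (A1)–(A3), with single-valued Lipschitz objectives, such that*

(i) *$W(\bar t)$ has two points and $W(t)\neq\emptyset$ for $t$ near $\bar t$;*

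(ii) *$W(\cdot)$ is upper semicontinuous at $\bar t$, and every $S^e_Q$ is upper semicontinuous at $(\bar t,0)$;*

(iii) *$(\mathrm P(\bar t))$ is not globally LP well-posed.*

*Proof.* Choose a nonempty closed bounded convex set $C$ and $r>0$ such that every slice of $C$ has diameter greater than $3r$. Put $\Delta=\operatorname{diam}C$. Following Huff and Morris [10], we first show that
$$C=\overline{\operatorname{conv}}\,\big(C\setminus(D+\mathcal B_X[r])\big)\qquad\text{for every finite }D\subseteq X .\tag{4.6}$$

Let $C=\overline{\operatorname{conv}}\,H$ and $y\in X$. Put $H_0=H\cap(y+\mathcal B_X[r])$ and $H_1=H\setminus H_0$. By induction on the size of $D$, it suffices to prove $C=\overline{\operatorname{conv}}\,H_1$. We may assume $H_0\ne\emptyset$, and $H_1\neq\emptyset$ because $\Delta>3r$.

If the equality fails, some $p\in X^*$ satisfies $\beta:=\sup_Cp-\sup_{H_1}p>0$. Write $x\in\operatorname{conv}H$ as $(1-\theta)x_0+\theta x_1$ with $x_i\in\operatorname{conv}H_i$ and $\theta\in[0,1]$. If $p(x)>\sup_Cp-\gamma$, then $\theta<\gamma/\beta$, and so $\|x-y\|\le r+\gamma\Delta/\beta$. Such points are dense in the corresponding slice of $C$. For small $\gamma$ that slice has diameter at most $3r$, a contradiction. This proves (4.6).

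Take $a,b\in C$ with $\|a-b\|>r$, and put $D_0=\{a,b\}$. Using (4.6), choose nonempty finite sets $D_{k+1}\subseteq C$ at distance greater than $r$ from $D_0\cup\dots\cup D_k$, with
$$D_k\subseteq\operatorname{conv}D_{k+1}+\mathcal B_X[2^{-k-2}].\tag{4.7}$$
The set $M_0=\bigcup_{k\ge0}D_k$ is closed and bounded.

Since $Y\setminus\{0\}$ is connected and $K$ is closed and pointed, there is $y_0\notin K\cup(-K)$. After scaling $y_0$, we may assume
$$y_0+se\notin K\cup(-K)\qquad\text{for }|s|\le2 .\tag{4.8}$$
Put $\chi_D(x)=\min\{1,\max\{0,2-4d(x,D)/r\}\}$ and
$$f(x)=\chi_{\{a\}}(x)\,y_0+\sum_{k\ge1}2^{-k}\chi_{D_k}(x)\,e .$$
The map $f$ is bounded and Lipschitz. Within distance $r/4$ of $a$, $b$ and $D_k$ ($k\ge1$) it equals $y_0$, $0$ and $2^{-k}e$, respectively.

For $t=(p,z,w)\in T=X^*\times X\times X$, define
$$F(x,t)=\{f(x-w)+p(x)e\},\qquad M(t)=M_0+z .$$
This family is ample at $\bar t=0$ and satisfies (A1)–(A3).

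Let $\|z\|,\|w\|\le r/8$ and $\|p\|\le\min\{1,1/\Delta\}$. For $x\in M_0$, the objective value at $x+z$ is $f(x)+p(x)e+p(z)e$. By (4.8), the value at $a+z$ is not comparable with the value at any other feasible point. If $x\in D_k$ with $k\ge1$, then (4.7) gives $x'\in D_{k+1}$ with $p(x')\le p(x)+2^{-k-2}$. Hence
$$2^{-k-1}+p(x')<2^{-k}+p(x),$$
and $x+z$ is not a solution. Therefore
$$a+z\in W(t)\subseteq\{a,b\}+z,\qquad W(0)=\{a,b\}.$$
Since $W(t,p',z')=W(t+(p',z',0))$, assertions (i) and (ii) follow.

Finally, choose $x_k\in D_k$ for $k\ge1$. Comparison with $b$ gives $x_k\in S^e(0,2^{-k})$. These points are $r$-separated, which proves (iii). □

## 5. Conclusions

Both conditions in the characterization of Tahu et al. can be reduced. For objectives that are cone continuous along lines, compactness of a nondegenerate solution set follows from upper semicontinuity of the approximate solution map. Under (A1)–(A3) in a space with the RNP, that upper semicontinuity can be tested on exact solutions of tilted and shifted problems, one direction at a time if the level sets at solutions are finite dimensional. For ample families satisfying the assumptions of Theorem 4.2, global LP well-posedness is the same as upper semicontinuity of the exact solution map. When $\dim Y\ge2$, the validity of these tests by exact solutions characterizes the RNP.

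## References

[1] Asplund, E.; Rockafellar, R. T. Gradients of convex functions. *Trans. Amer. Math. Soc.* **139** (1969), 443–467.

[2] Choquet, G. Convergences. *Ann. Univ. Grenoble* **23** (1947–48), 57–112.

[3] Crespi, G. P.; Dhingra, M.; Lalitha, C. S. Pointwise and global well-posedness in set optimization: a direct approach. *Ann. Oper. Res.* **269** (2018), 149–166.

[4] Dolecki, S.; Lechicki, A. On structure of upper semicontinuity. *J. Math. Anal. Appl.* **88** (1982), 547–554.

[5] Domínguez Corella, A.; Lê, T. M. On the growth of nonconvex functionals at strict local minimizers. arXiv preprint (2024).

[6] Gupta, M.; Srivastava, M. Approximate solutions and Levitin–Polyak well-posedness for set optimization using weak efficiency. *J. Optim. Theory Appl.* **186** (2020), 191–208.

[7] Han, Y. Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957 (2026).

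[8] Han, Y.; Huang, N. J. Well-posedness and stability of solutions for set optimization problems. *Optimization* **66** (2017), 17–33.

[9] Hernández, E.; Rodríguez-Marín, L. Nonconvex scalarization in set optimization with set-valued maps. *J. Math. Anal. Appl.* **325** (2007), 1–18.

[10] Huff, R. E.; Morris, P. D. Geometric characterizations of the Radon–Nikodým property in Banach spaces. *Studia Math.* **56** (1976), 157–164.

[11] Khan, A. A.; Tammer, C.; Zălinescu, C. *Set-Valued Optimization: An Introduction with Applications*. Springer, Berlin, 2015.

[12] Khoshkhabar-amiranloo, S. Characterizations of generalized Levitin–Polyak well-posed set optimization problems. *Optim. Lett.* **13** (2019), 147–161.

[13] Kuroiwa, D. The natural criteria in set-valued optimization. *Sūrikaisekikenkyūsho Kōkyūroku* **1031** (1998), 85–90.

[14] Levitin, E. S.; Polyak, B. T. Convergence of minimizing sequences in conditional extremum problems. *Soviet Math. Dokl.* **7** (1966), 764–767.

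[15] Lucchetti, R.; Patrone, F. Hadamard and Tyhonov well-posedness of a certain class of convex functions. *J. Math. Anal. Appl.* **88** (1982), 204–215.

[16] Peng, Z.-Y.; Zeng, Y.; Chuong, T. D.; Yun, S.; Yang, X. Solution stability and well-posedness for classes of parametric set optimization problems. *J. Optim. Theory Appl.* **208** (2026), Article 17.

[17] Phelps, R. R. *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Lecture Notes in Mathematics **1364**. Springer, Berlin, 1993.

[18] Revalski, J. P.; Zhivkov, N. V. Well-posed constrained optimization problems in metric spaces. *J. Optim. Theory Appl.* **76** (1993), 145–163.

[19] Stegall, C. Optimization of functions on certain subsets of Banach spaces. *Math. Ann.* **236** (1978), 171–176.

[20] Tahu, B.; Dhingra, M.; Kumar, S.; Garg, P. K. Levitin–Polyak well-posedness for parametric set optimization problem. *Carpathian J. Math.* **39** (2023), no. 2, 511–527.

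[21] Zolezzi, T. Extended well-posedness of optimization problems. *J. Optim. Theory Appl.* **91** (1996), 257–266.
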